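\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bbm}
\newcommand{\cs}{{\mathcal S}}
\newcommand{\cv}{{\mathcal V}}
\newcommand{\cc}{{\mathbb C}}
\newcommand{\nn}{{\mathbb N}}
\newcommand{\eins}{{\mathbbm{1}}}
\newcommand{\fS}{{\mathfrak S}}
\newcommand{\fH}{{\mathfrak H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\spec}{spec}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Testing an Arbitrarily Varying Quantum Source against a Nonsingular State --\\ The Optimal Error up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An arbitrarily varying quantum source emits a product state whose $n$ factors are picked at will from a set $\fS$ of states on $\cc^d$. N\"otzel found the optimal exponent for testing such a source against $\sigma^{\otimes n}$. For nonsingular $\sigma$, arbitrary $\fS$ and any fixed bound $\nu\in(0,1)$ on the type one error, we determine the optimal type two error $\beta$ up to a constant factor. Let $\rho$ minimize $D(\cdot\|\sigma)$ on the closed convex hull of $\fS$. If the relative entropy variance $V(\rho\|\sigma)$ is positive, then
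\[
-\log\beta=nD(\rho\|\sigma)+\sqrt{nV(\rho\|\sigma)}\,\Phi^{-1}(\nu)+\tfrac12\log n+O(1).
\]
The whole source thus costs only a constant factor more than the single state $\rho^{\otimes n}$. Our tests are explicit projections onto permutation-invariant subspaces.\\
Under the same assumptions we prove two further results. If $\rho$ and $\sigma$ do not commute, every test that commutes with $\sigma^{\otimes n}$ loses a factor of order at least $\sqrt n$. If the source is run by an adaptive adversary with quantum memory, the first two terms persist, with remainder $O(n^{1/3}\log n)$.
\end{abstract}

%------------------------------------------------------------------
\section{Introduction}
A test that is designed for one state may be useless if the state drifts from one copy to the next. Arbitrarily varying sources model the worst case of such a drift. It is known that protection against it does not lower the error exponent below that of the least favourable average state. An exponent, however, fixes an error probability only up to a factor $e^{o(n)}$. Here we show that, against a nonsingular i.i.d.\ alternative, the price of the protection is a bounded factor.

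We begin with earlier work. The quantum Stein's Lemma is due to Hiai and Petz \cite{hp} and Ogawa and Nagaoka \cite{on}. Its extension to a set of i.i.d.\ null hypotheses, the quantum Sanov theorem, was obtained by Hayashi \cite{hay1,hay2} and by Bjelakovi\'c et al.\ \cite{bdksss}. Arbitrarily varying sources were treated classically by Fu and Shen \cite{fs}, and in the quantum case by N\"otzel \cite{noetzel}, whose Theorem 1 is our starting point. Since then the exponent has been found for much more general hypotheses. We mention Fang, Fawzi and Fawzi \cite{fff,fff2}, Lami \cite{lami}, Girardi, Lee, Hayashi and Lami \cite{glhl}, who test an arbitrarily varying source against composite correlated alternatives, and Bergh and LaRacuente \cite{bl}, who identify the largest permutation-closed class of sources for which a given exponent is achievable. These results identify the term of the logarithmic error that is linear in $n$.

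More is known when the null hypothesis is a single i.i.d.\ state. The classical expansion goes back to Strassen \cite{strassen}. The quantum term of order $\sqrt n$ was found by Li \cite{li} and by Tomamichel and Hayashi \cite{th}. Cheng and Liu \cite[Proposition 6.7]{cl} proved a converse with third term $\frac12\log n$, and the third-order expansion with bounded remainder was recently obtained in \cite{third}. We reach this precision for every arbitrarily varying source.

Let us state the problem. For a state $\sigma$ on $\cc^d$, a number $\nu\in(0,1)$ and a sequence $\Delta=(\fS_n)_{n\in\nn}$ of sets of states on $(\cc^d)^{\otimes n}$, put
\begin{equation}
\beta_{n,\nu}(\Delta,\sigma):=\min\Big\{\tr\{T\sigma^{\otimes n}\}:\ 0\le T\le\eins,\ \inf_{\omega\in\fS_n}\tr\{T\omega\}\ge1-\nu\Big\}.
\end{equation}
The arbitrarily varying quantum source (AVQS) generated by a set $\fS$ of states is given by $\fS_n=\{\tau_1\otimes\dots\otimes\tau_n:\tau_i\in\fS\}$. For this source, \cite[Theorem 1]{noetzel} states that
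\begin{equation}\label{eq:old}
-\log\beta_{n,\nu}(\Delta,\sigma)=n\inf_{\tau\in\conv(\fS)}D(\tau\|\sigma)+o(n).
\end{equation}
Our main result, in short form, is the following. Logarithms are natural and $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{thm:short}
Let $\sigma$ be a nonsingular state on $\cc^d$, let $\nu\in(0,1)$, and let $\Delta$ be the AVQS generated by any nonempty set $\fS$ of states on $\cc^d$. Let $\rho$ be the minimizer of $D(\cdot\|\sigma)$ on the closure of $\conv(\fS)$. If $V(\rho\|\sigma)>0$, then
\begin{equation}\label{eq:main}
-\log\beta_{n,\nu}(\Delta,\sigma)=nD(\rho\|\sigma)+\sqrt{nV(\rho\|\sigma)}\,\Phi^{-1}(\nu)+\tfrac12\log n+O(1),
\end{equation}
where the implied constant depends only on $\rho$, $\sigma$ and $\nu$. If $V(\rho\|\sigma)=0$, then $\beta_{n,\nu}(\Delta,\sigma)=(1-\nu)e^{-nD(\rho\|\sigma)}$.\\
The same holds in the Sanov setting $\fS_n=\{\tau^{\otimes n}:\tau\in\fS\}$ whenever $\rho$ lies in the closure of $\fS$, in particular for convex $\fS$.
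\end{theorem}
\begin{remark}
The set $\fS$ may be infinite, and $\rho$ may be singular or have degenerate spectrum. Nonsingularity of $\sigma$, which is also assumed in the quantitative theorems of \cite{noetzel}, cannot be dropped (Section \ref{sec:example}). The new part of Theorem \ref{thm:short} is the direct part for sets of states. The converse follows from that of \cite{cl}, and the case $|\fS|=1$ is the subject of \cite{third}. Our proof does not depend on either paper.
\end{remark}

The usual passage from i.i.d.\ to arbitrarily varying sources multiplies the type one error by a polynomial in $n$. For \eqref{eq:main} we have to control that error up to an \emph{additive} $O(n^{-1/2})$, and we may not lose any unbounded factor in the type two error.

Our approach starts from the quantum types $(f,\lambda)$ of \cite{noetzel}, which consist of a frequency $f$ in an eigenbasis of $\sigma$ and a Young frame $\lambda$. They define an empirical relative entropy $\hat D$; statistics of this kind are also used in \cite{hay2,hay3,bl}. In the noncommuting case we prove a Berry--Esseen bound for $\hat D$ under non-identical product states. The test ``$\hat D\ge y$'' then has the right type one error. Its type two error is too large, because of the layers of the spectrum of $\hat D$ just above $y$.

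We therefore do not accept these layers in full. We accept only those vectors whose components in the low layers are a prescribed linear function of their components in the high layers. This costs little, since there is a shift from one layer to the next that almost fixes all states resembling $\rho^{\otimes n}$. Predicting a low layer by an average over about $\sqrt n$ high layers reduces the type two error by the missing factor $\sqrt n$. The prediction deteriorates as the average state of the source moves away from $\rho$, but the mean of $\hat D$ then grows enough to compensate.

\emph{Outline.} Section \ref{sec:notation} fixes notation and Section \ref{sec:prelim} contains preliminary estimates. Section \ref{sec:results} states the technical form of Theorem \ref{thm:short}, its two main ingredients, a result on sources with memory and a no-go theorem for tests built from types alone. The proofs are in Section \ref{sec:proofs}, and Section \ref{sec:example} gives two examples.

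%------------------------------------------------------------------
\section{Notation}\label{sec:notation}
The set of states on $\cc^d$ is $\cs(\cc^d)$. Spectra are listed in decreasing order. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Spectral projections are written as $\eins[A<y]$ and so on. For an operator $A$ on $\cc^d$ we set $A^{(n)}:=\sum_{i=1}^nA_i$, where $A_i$ acts on the $i$-th factor. The relative entropy and its variance are
\[
D(\rho\|\sigma)=\tr\{\rho(\log\rho-\log\sigma)\},\qquad
V(\rho\|\sigma)=\tr\{\rho(\log\rho-\log\sigma)^2\}-D(\rho\|\sigma)^2,
\]
with $D(\rho\|\sigma)=\infty$ if $\supp\rho\not\subset\supp\sigma$. The Shannon entropy is $H$. The \emph{average} of $\tau_1\otimes\dots\otimes\tau_n$ is $\frac1n\sum_i\tau_i$.

We use the representation theoretic notation of \cite{noetzel}; the facts below can be found in \cite{fulton,fh}. The set of Young frames with $n$ boxes and at most $k$ rows is $\mathbb Y_{k,n}$, and $\bar\lambda:=\lambda/n$. The corresponding irreducible representation of $S_n$ is $F_\lambda$. Its isotypical subspace in $(\cc^d)^{\otimes n}$ is $V_\lambda$, with projection $P_\lambda$. Every operator that commutes with $S_n$ commutes with $P_\lambda$. For $\lambda\in\mathbb Y_{k,n}$,
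\begin{equation}\label{eq:dim}
\dim F_\lambda=\frac{n!}{\lambda_1!\cdots\lambda_k!}\prod_{a<b\le k}\frac{\lambda_a-\lambda_b+b-a}{\lambda_a+b-a}\le e^{nH(\bar\lambda)} .
\end{equation}
Given an ordered orthonormal basis of $\cc^d$, let $V_{f,\lambda}$ be the intersection of $V_\lambda$ with the span of the product basis vectors of frequency $f$. Then $V_\lambda=\bigoplus_fV_{f,\lambda}$. The dimension of $V_{f,\lambda}$ is $\dim F_\lambda$ times the number of semistandard tableaux of shape $\lambda$ and content $f$. If $m_{ab}$ is the number of entries $b$ in row $a$ of such a tableau, then $m_{ab}=0$ for $b<a$, and
\begin{equation}\label{eq:tab}
\sum_a(\lambda_a-f_a)x_a=\sum_{a<b}m_{ab}(x_a-x_b)\qquad(x\in\mathbb R^d).
\end{equation}
With $E_{ab}$ the matrix units, the Casimir operator $\sum_{a,b}E_{ba}^{(n)}E_{ab}^{(n)}$ acts on $V_\lambda$ as the scalar $\sum_a\lambda_a(\lambda_a+d+1-2a)$.

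We need two facts from probability \cite[XVI.3 and XVI.5]{feller}. The Berry--Esseen theorem implies the following: for a sum of independent variables that are bounded by $b$ and have total variance $s^2>0$, the distribution function is within an absolute constant times $b/s$ of the normal one with the same mean and variance. Esseen's inequality says that if distribution functions $G,G_0$ have characteristic functions $\varphi,\varphi_0$, and $G_0$ has a density bounded by $m$, then for all $t_0>0$
\begin{equation}\label{eq:esseen}
\sup|G-G_0|\le\frac1\pi\int_{-t_0}^{t_0}\frac{|\varphi(t)-\varphi_0(t)|}{|t|}\,dt+\frac{24m}{\pi t_0}.
\end{equation}

In Sections \ref{sec:prelim} to \ref{sec:proofs} we fix $\nu\in(0,1)$, a nonsingular state $\sigma=\sum_bq_b|e_b\rangle\langle e_b|$ and a state $\rho$ of rank $k$. We abbreviate
\[
D:=D(\rho\|\sigma),\quad V:=V(\rho\|\sigma),\quad z:=\Phi^{-1}(\nu),\quad y_n:=nD+z\sqrt{nV}.
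\]
The positive constants $c,C$ and those in $O(\cdot)$ may change from line to line. They depend only on $\rho,\sigma,\nu$, unless an index says otherwise. Thresholds implicit in ``for large $n$'' never depend on the state emitted by the source.

%------------------------------------------------------------------
\section{Definitions and preliminary results}\label{sec:prelim}
Let $\tau$ be a state of rank $k$ with spectrum $r$. We define $\Log\tau$ to be $\log\tau$ on the support of $\tau$, and the scalar $\log r_k-1$ on its kernel. Put
\[
L:=\Log\rho-\log\sigma-D,\qquad
\fH:=\{\tau\in\cs(\cc^d):\supp\tau\subset\supp\rho,\ \tr\{\tau L\}\ge0\}.
\]
Then $\tr\{\rho L\}=0$ and $\tr\{\rho L^2\}=V$. By Pinsker's inequality, every $\tau\in\fH$ satisfies
\begin{equation}\label{eq:pyth}
D(\tau\|\sigma)=D+\tr\{\tau L\}+D(\tau\|\rho)\ge D+\tfrac12\|\tau-\rho\|_1^2 .
\end{equation}
The first part of the next lemma is the standard quantum form of Csisz\'ar's Pythagorean inequality \cite{csiszar}.

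\begin{lemma}\label{lem:geom}
If $\rho$ minimizes $D(\cdot\|\sigma)$ on a convex set of states, that set is contained in $\fH$. If $V=0$, then $\rho$ commutes with $\sigma$ and $\sigma P_0=e^{-D}\rho$, where $P_0$ is the support projection of $\rho$.
\end{lemma}
\begin{proof}
Let $\tau$ be in the set and $\rho_t=(1-t)\rho+t\tau$ with $0<t<1$. Then
\[
(1-t)D+tD(\tau\|\sigma)=D(\rho_t\|\sigma)+(1-t)D(\rho\|\rho_t)+tD(\tau\|\rho_t)\ge D+tD(\tau\|\rho_t).
\]
Lower semicontinuity as $t\to0$ gives $D(\tau\|\rho)\le D(\tau\|\sigma)-D<\infty$, which means $\tau\in\fH$. If $V=0$, then $LP_0=0$, so $(\log\sigma)P_0=(\Log\rho-D)P_0$. The right side is self-adjoint. Hence $P_0$ commutes with $\sigma$, and the claim follows.
\end{proof}

For a state $\tau$, define the fluctuation operators and the sum of their squares by
\[
X_\tau(A):=n^{-1/2}\big(A^{(n)}-n\tr\{\tau A\}\big),\qquad N_\tau:=\sum_{a,b}X_\tau(E_{ab})^*X_\tau(E_{ab}).
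\]
The operator $N_\tau$ does not depend on the basis, and by Cauchy--Schwarz
\begin{equation}\label{eq:cs}
X_\tau(A)^*X_\tau(A)\le\|A\|_2^2\,N_\tau .
\end{equation}
It is a variant of the Hilbert--Schmidt distance estimator used in state certification \cite{bow}; see \cite{dfmo} for non-identical copies.

\begin{lemma}\label{lem:mom}
Let $\psi$ purify a product state with average $\tau$. Then
\[
\|X_\tau(A_1)\cdots X_\tau(A_m)\psi\|\le C_m\|A_1\|\cdots\|A_m\|
\]
for all operators $A_1,\dots,A_m$ on $\cc^d$.
\end{lemma}
\begin{proof}
If $\tau_i$ are the factors, then $X_\tau(A)=n^{-1/2}\sum_i(A-\tr\{\tau_iA\})_i$. The squared norm is $n^{-m}$ times a sum over $2m$-tuples of sites. A term vanishes if some site occurs exactly once. At most $(2m)^{2m}n^m$ terms remain, each of modulus at most $4^m\prod_j\|A_j\|^2$.
\end{proof}

All our tests act on the subspace
\[
\cv:=\bigoplus_{\lambda\in\mathbb Y_{k,n}}V_\lambda\ \supset\ (\supp\rho)^{\otimes n}.
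\]
It reduces every operator that commutes with $S_n$. We regard such operators as restricted to $\cv$, and extend tests on $\cv$ by zero. For $\tau$ of rank $k$ define
\[
\hat H:=\sum_\lambda nH(\bar\lambda)P_\lambda,\qquad
\hat D:=-\hat H-(\log\sigma)^{(n)},\qquad
\Gamma_\tau:=-\hat H-(\Log\tau)^{(n)} .
\]
The operator $\hat H$ commutes with all permutation-invariant operators. A tableau is determined by the numbers $m_{ab}$, so by \eqref{eq:dim} we have on $\cv$
\begin{equation}\label{eq:sigma}
\sigma^{\otimes n}=e^{-\hat D}e^{-\hat H},\qquad\tr\{e^{-\hat H}\}\le(n+1)^{d^2}.
\end{equation}

\begin{lemma}\label{lem:comp}
For every state $\tau$ with spectrum $r$ we have $N_\tau\ge n\sum_\lambda\|\bar\lambda-r\|_2^2P_\lambda$. If $\tau$ has rank $k$, then $\Gamma_\tau$ and $N_\tau$ commute, and on $\cv$
\[
0\le\Gamma_\tau\le N_\tau/r_k,\qquad N_\tau\le2\Gamma_\tau+d .
\]
\end{lemma}
\begin{proof}
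Form the spaces $V_{f,\lambda}$ in an ordered eigenbasis of $\tau$. By \eqref{eq:tab} and the value of the Casimir operator, $N_\tau$ acts on $V_{f,\lambda}$ as
\[
n\|\bar\lambda-r\|_2^2+2\sum_{a<b}m_{ab}(r_a-r_b)+\sum_a\bar\lambda_a(d+1-2a).
\]
The last sum lies in $[0,d]$, since $\bar\lambda$ is decreasing. This gives the first claim. Now let $\tau$ have rank $k$, let $\ell_a$ be the eigenvalues of $\Log\tau$, and let $\lambda\in\mathbb Y_{k,n}$. Then $\Gamma_\tau$ acts on $V_{f,\lambda}$ as
\begin{equation}\label{eq:gamma}
nD(\bar\lambda\|r)+\sum_{a<b,\ a\le k}m_{ab}(\ell_a-\ell_b).
\end{equation}
We compare term by term. First, $\frac12\|\bar\lambda-r\|_2^2\le D(\bar\lambda\|r)\le\|\bar\lambda-r\|_2^2/r_k$. Second, $r_a-r_b\le\ell_a-\ell_b\le(r_a-r_b)/r_k$. For $b\le k$ this is the mean value theorem. For $b>k$ it reads $r_a\le1+\log(r_a/r_k)\le r_a/r_k$.
\end{proof}

The point of the next bound is that it does not grow with $n$.

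\begin{lemma}\label{lem:count}
For large $n$ and $1\le R\le\sqrt n$ we have $\tr\{e^{-\hat H}\eins[\Gamma_\rho\le R]\}\le CR^{d^2}$.
\end{lemma}
\begin{proof}
Let $r$ be the spectrum of $\rho$. The trace is the sum of $e^{-nH(\bar\lambda)}\dim F_\lambda$ over all semistandard tableaux, of any shape $\lambda\in\mathbb Y_{k,n}$, for which \eqref{eq:gamma} is at most $R$. Among the pairs $a<b$ with $a\le k$, let $p$ have $r_a=r_b$ and let $p'$ have $r_a>r_b$.

By Pinsker's inequality $|\lambda_a-nr_a|\le\sqrt{2nR}$. So there are at most $(C\sqrt{nR})^{k-1}$ shapes, and all have $\lambda_k\ge nr_k/2$. Stirling's formula and \eqref{eq:dim} give
\[
e^{-nH(\bar\lambda)}\dim F_\lambda\le Cn^{-(k-1)/2}(R/n)^{p/2}.
\]
A tableau of given shape is determined by the $m_{ab}$ with $a<b$. If $r_a>r_b$, then $m_{ab}\le CR$ by \eqref{eq:gamma}. If $r_a=r_b$, let $a'$ be the last index with $r_{a'}=r_a$. An entry $j+1$ in row $j+1$ must lie below an entry $j$. Hence
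\[
m_{aa}\ge m_{a'a'}=\lambda_{a'}-\sum_{j>a'}m_{a'j}\ge\lambda_{a'}-CR,
\]
and $m_{ab}\le\lambda_a-m_{aa}\le C\sqrt{nR}$. Each shape thus has at most $CR^{p'}(nR)^{p/2}$ tableaux. In the product of the three bounds the powers of $n$ cancel, leaving $CR^{(k-1)/2+p+p'}\le CR^{d^2}$.
\end{proof}

%------------------------------------------------------------------
\section{Main Results}\label{sec:results}
The technical form of Theorem \ref{thm:short} provides one test for the whole half-space $\fH$.

\begin{theorem}\label{thm:main}
Let $\sigma$ be nonsingular and $V>0$. For all large $n$ there is a projection $P_n$ onto an $S_n$-invariant subspace, depending only on $\rho,\sigma,\nu,n$, such that
\begin{align}
\tr\{P_n(\tau_1\otimes\dots\otimes\tau_n)\}&\ge1-\nu\qquad\text{for all }\tau_1,\dots,\tau_n\in\fH,\label{eq:typeI}\\
\tr\{P_n\sigma^{\otimes n}\}&\le Cn^{-1/2}e^{-y_n}.\label{eq:typeII}
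\end{align}
Conversely, for large $n$, every $0\le T\le\eins$ with $\tr\{T\rho^{\otimes n}\}\ge1-\nu$ satisfies
\begin{equation}\label{eq:conv}
\tr\{T\sigma^{\otimes n}\}\ge cn^{-1/2}e^{-y_n}.
\end{equation}
\end{theorem}

When $\rho$ and $\sigma$ do not commute, the proof has two ingredients. The first is a pair of operator inequalities that make no reference to the source.

\begin{lemma}\label{lem:test}
Let $\sigma$ be nonsingular, $[\rho,\sigma]\ne0$ and $\theta\in(0,1]$. For $n\ge n_0(\rho,\sigma,\theta)$ and every $y\in\mathbb R$ there is a projection $P$ onto an $S_n$-invariant subspace of $\cv$ such that
\begin{equation}\label{eq:a}
\tr\{P\sigma^{\otimes n}\}\le C_\theta\,n^{-1/2}e^{-y}
\end{equation}
and, on $\cv$ and with $C$ independent of $\theta$,
\begin{align}
\eins-P&\le\eins[\hat D<y]+C\theta\,n^{-1/2}(\eins+\Gamma_\rho),\label{eq:b}\\
\eins-P&\le\eins[\hat D<y+C\log n]+n^{-1/5}\eins.\label{eq:c}
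\end{align}
\end{lemma}

The second is a Berry--Esseen bound for the empirical relative entropy.

\begin{lemma}\label{lem:be}
Let $\sigma$ be nonsingular and $[\rho,\sigma]\ne0$. Let $\omega$ be a product of $n$ states from $\fH$, with average $\tau$. Then for all $y\in\mathbb R$
\[
\Big|\tr\{\omega\eins[\hat D<y]\}-\Phi\Big(\frac{y-nD(\tau\|\sigma)}{\sqrt{nV}}\Big)\Big|\le C\big(n^{-1/2}+\|\tau-\rho\|_1\big).
\]
\end{lemma}

Our next result allows correlations. Let $\mathfrak K$ be a nonempty closed convex set of states. A \emph{$\mathfrak K$-source with memory} starts from a state of a register $R_0$. For $i=1,\dots,n$ it applies a channel $\mathcal M_i$ from $R_{i-1}$ to $\cc^d\otimes R_i$ and emits the factor $\cc^d$. The registers have arbitrary finite dimensions. The only constraint is that $\tr_{R_i}\mathcal M_i(\eta)\in\mathfrak K$ for every state $\eta$. The memory may thus be entangled with the systems already emitted. This is a quantum version of the adaptive adversary of \cite{bhlp}, of the kind considered in \cite{dfr,fff2}.

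\begin{theorem}\label{thm:memory}
Let $\sigma$ be nonsingular, let $\rho$ minimize $D(\cdot\|\sigma)$ on $\mathfrak K$, and assume $V>0$. Let $\fS_n$ consist of the outputs of all $\mathfrak K$-sources with memory, and $\Delta=(\fS_n)_{n\in\nn}$. Then
\[
-\log\beta_{n,\nu}(\Delta,\sigma)=nD+\sqrt{nV}\,\Phi^{-1}(\nu)+O(n^{1/3}\log n).
\]
\end{theorem}

Finally, the types alone cannot give Theorem \ref{thm:main} in the noncommuting case.

\begin{theorem}\label{thm:nogo}
Let $\sigma$ be nonsingular and $[\rho,\sigma]\ne0$. For large $n$, every $0\le T\le\eins$ that commutes with $\sigma^{\otimes n}$ and has $\tr\{T\rho^{\otimes n}\}\ge1-\nu$ satisfies $\tr\{T\sigma^{\otimes n}\}\ge ce^{-y_n}$.
\end{theorem}
\begin{remark}
This covers all sums of projections onto the spaces $V_{f,\lambda}$, taken in an eigenbasis of $\sigma$. It also covers the finer decompositions of these spaces suggested at the end of \cite{noetzel}. By \eqref{eq:typeII}, all such tests lose a factor of order at least $\sqrt n$.
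\end{remark}

%------------------------------------------------------------------
\section{Proofs}\label{sec:proofs}
\begin{proof}[Proof of Lemma \ref{lem:test}]
Write $\Gamma=\Gamma_\rho$. All operators on $\cv$ in this proof commute with $S_n$.

\emph{A shift between layers.} Since $[\rho,\sigma]\ne0$, there are $a,b$ with $\gamma:=\log(q_a/q_b)>0$ such that $E:=|e_a\rangle\langle e_b|$ has $\tr\{\rho E\}\ne0$. Put $J:=E^{(n)}/(n\tr\{\rho E\})$ and let $J=U|J|$ be its polar decomposition, with $U=0$ on $\ker J$. We have $[\hat D,J]=-\gamma J$. So $|J|$ commutes with $\hat D$, and the contraction $U$ lowers $\hat D$ by $\gamma$. The layers
\[
\Pi_j:=\eins[y+j\gamma\le\hat D<y+(j+1)\gamma]\qquad(j\in\mathbb Z)
\]
therefore satisfy $\Pi_jU=U\Pi_{j+1}$. We write $\Pi_{\ge j}$ and $\Pi_{<j}$ for their partial sums.

Let $\xi\in\cv$. We have $\eins-U=(\eins-J)-U(\eins-|J|)$ and
\[
\|(\eins-|J|)\xi\|\le\|(\eins-J^*J)\xi\|\le\|(\eins-J^*)\xi\|+\|J\|\,\|(\eins-J)\xi\| .
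\]
Moreover $\|J\|\le C$ and $J-\eins=X_\rho(E)/(\sqrt n\tr\{\rho E\})$. Thus \eqref{eq:cs}, applied to $E$ and $E^*$, and Lemma \ref{lem:comp} give
\begin{equation}\label{eq:shift}
\|(\eins-U)\xi\|^2\le\frac Cn\langle\xi,(\eins+\Gamma)\xi\rangle .
\end{equation}
We draw two conclusions from the shift property. First, $\|\Pi_{\ge j}U\xi\|\le\|\Pi_{\ge j+1}\xi\|$, so $\|\Pi_{\ge j}\xi\|-\|\Pi_{\ge j+1}\xi\|\le\|(\eins-U)\xi\|$. Multiplying by the sum of these two norms yields
\begin{equation}\label{eq:sob}
\|\Pi_j\xi\|^2\le2\|\xi\|\,\|(\eins-U)\xi\| .
\end{equation}
Second, for $l>j$ we have $\Pi_j\xi-U^{l-j}\Pi_l\xi=\sum_{i=j}^{l-1}U^{i-j}\Pi_i(\eins-U)\xi$. By Cauchy--Schwarz,
\begin{equation}\label{eq:pred}
\|\Pi_j\xi-U^{l-j}\Pi_l\xi\|^2\le(l-j)\|(\eins-U)\xi\|^2 .
\end{equation}

\emph{Definition of the test.} Let $M:=\lceil\gamma^{-1}(d^2+1)\log(n+1)\rceil$. For $0\le j<M$ put
\[
n_j:=\Big\lceil\frac{\theta\sqrt n}{(j+1)^2}\Big\rceil,\qquad R_j:=\frac{(j+1)^4}{\theta^2},
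\]
and let $G_j\le\Pi_j$ be the projection onto the range of $\Pi_j\eins[\Gamma\le R_j]$. (Taking the range of such a product is an idea of Li \cite{li}.) Define
\[
W_j:=\frac1{n_j}\,G_j\sum_{l=M}^{M+n_j-1}U^{l-j}\Pi_l,\qquad W:=\sum_{j=0}^{M-1}W_j,\qquad B:=\Pi_{\ge M}+W .
\]
Our test $P$ is the projection onto the range of $B$.

\emph{The type two error.} The layers are mutually orthogonal, so
\begin{equation}\label{eq:WW}
W_jW_j^*=n_j^{-2}\sum_lG_jU^{l-j}\Pi_l(U^*)^{l-j}G_j\le G_j/n_j .
\end{equation}
On each $V_\lambda$ the rank of $G_j$ is at most that of $\eins[\Gamma\le R_j]$. For large $n$ all $R_j$ are at most $\sqrt n$, so \eqref{eq:sigma} and Lemma \ref{lem:count} give
\[
\tr\{G_j\sigma^{\otimes n}\}\le e^{-y-j\gamma}\tr\{G_je^{-\hat H}\}\le Ce^{-y-j\gamma}R_j^{d^2}.
\]
We have $B=B\Pi_{\ge M}$ and $B^*B=\Pi_{\ge M}+W^*W$. Hence the nonzero singular values of $B$ are at least one, and $P\le BB^*$. Since $\sigma^{\otimes n}$ commutes with the layers,
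\begin{align*}
\tr\{P\sigma^{\otimes n}\}&\le\tr\{\Pi_{\ge M}\sigma^{\otimes n}\}+\sum_j\tr\{W_jW_j^*\sigma^{\otimes n}\}\\
&\le e^{-y-M\gamma}(n+1)^{d^2}+\frac{Ce^{-y}}{\theta\sqrt n}\sum_{j\ge0}e^{-j\gamma}(j+1)^2R_j^{d^2}.
\end{align*}
The first term is at most $e^{-y}/n$, and the series converges. This proves \eqref{eq:a}.

\emph{The type one error.} Let $\xi\in\cv$ be a unit vector and $g:=\langle\xi,(\eins+\Gamma)\xi\rangle$. Since $B\xi$ is in the range of $P$,
\begin{equation}\label{eq:split}
\langle\xi,(\eins-P)\xi\rangle\le\|\xi-B\xi\|^2=\|\Pi_{<0}\xi\|^2+\sum_{j=0}^{M-1}\|\Pi_j\xi-W_j\xi\|^2 .
\end{equation}
We split each summand along $G_j$ and $\eins-G_j$. By convexity, \eqref{eq:pred} and \eqref{eq:shift},
\[
\|G_j\Pi_j\xi-W_j\xi\|^2\le C(M+n_j)g/n .
\]
Put $\xi':=\eins[\Gamma>R_j]\xi$. By the definition of $G_j$ we have $(\eins-G_j)\Pi_j\xi=(\eins-G_j)\Pi_j\xi'$. Since $\Gamma\ge0$, we have $\|\xi'\|^2\le g/R_j$ and $\langle\xi',(\eins+\Gamma)\xi'\rangle\le g$. So \eqref{eq:sob} and \eqref{eq:shift} give
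\[
\|(\eins-G_j)\Pi_j\xi\|^2\le\|\Pi_j\xi'\|^2\le\frac{Cg}{\sqrt{nR_j}}=\frac{C\theta g}{(j+1)^2\sqrt n}.
\]
The sum in \eqref{eq:split} is therefore at most $Cg(M^2/n+\theta/\sqrt n)$. This proves \eqref{eq:b} for large $n$.

Finally, \eqref{eq:WW} gives $\|W\|^2\le\sum_j1/n_j\le M^3/(\theta\sqrt n)$. Together with $\|\xi-B\xi\|\le\|\Pi_{<M}\xi\|+\|W\|$ this proves \eqref{eq:c} for large $n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:be}]
By Lemma \ref{lem:geom}, $V>0$. Let $\omega=\bigotimes_i\tau_i$ and $h:=\|\tau-\rho\|_1$. We may assume that $h$ is below a small constant, since otherwise the claim is trivial. Then $\tau$ has the same support as $\rho$, its nonzero eigenvalues are at least $c$, and
\[
\|\Log\tau-\Log\rho\|\le Ch,\qquad\|[\log\sigma,\tau]\|_1\ge c .
\]
Put $L_\tau:=\Log\tau-\log\sigma$, and let $v$ be the average over $i$ of the variance of $L_\tau$ in the state $\tau_i$. Because each $\tr\{\tau_iL\}$ is nonnegative,
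\begin{equation}\label{eq:means}
\frac1n\sum_i(\tr\{\tau_iL\})^2\le\|L\|\tr\{\tau L\}.
\end{equation}
The right side is $O(h)$. Also $\tr\{\tau L^2\}=V+O(h)$ and $L_\tau=L+D+O(h)$. Hence $|v-V|\le Ch$, and we may assume $v\ge V/2$. Replacing $V$ by $v$ changes the normal distribution function by $O(h)$. So it suffices to prove the claim with $v$ in place of $V$ and with the bound $Cn^{-1/2}$.

Let $\psi$ purify $\omega$. Write $\Gamma=\Gamma_\tau$ and $u_t:=e^{-it\log\sigma}e^{it\Log\tau}$. Since $\hat H$ commutes with all operators $A^{(n)}$, we have $e^{it\hat D}=u_t^{\otimes n}e^{it\Gamma}$. Therefore
\begin{equation}\label{eq:duhamel}
\langle\psi,e^{it\hat D}\psi\rangle=\prod_{j=1}^n\tr\{\tau_ju_t\}+i\int_0^t\langle\psi,u_t^{\otimes n}e^{is\Gamma}\Gamma\psi\rangle\,ds .
\end{equation}
We estimate both terms for $|t|\le t_0$, where $t_0$ is a small constant.

\emph{The product.} Taylor expansion gives
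\[
u_t=\eins+itL_\tau-\tfrac{t^2}2\big(L_\tau^2+[\Log\tau,\log\sigma]\big)+O(|t|^3).
\]
The expectations of the commutator add up to $n\tr\{\tau[\Log\tau,\log\sigma]\}=0$. Thus
\[
\sum_j\log\tr\{\tau_ju_t\}=itnD(\tau\|\sigma)-nvt^2/2+O(n|t|^3).
\]
For small $t_0$, the product differs from $e^{itnD(\tau\|\sigma)-nvt^2/2}$ by at most $Cn|t|^3e^{-nvt^2/4}$.

\emph{The integral.} Put $w:=e^{-it\log\sigma}e^{i(t-s)\Log\tau}$ and $\phi:=(w^*)^{\otimes n}\psi$. The integrand equals $\langle\phi,e^{-is\hat H}\Gamma\psi\rangle$. The vector $\phi$ purifies a product state with average $\tau':=w^*\tau w$, and for small $t_0$
\[
\|\tau'-\tau\|_1=\|\sigma^{it}\tau\sigma^{-it}-\tau\|_1\ge c|t| .
\]
Let $A$ be the sign of $\tau'-\tau$ and $X:=X_\tau(A)$. Then $X=X_{\tau'}(A)+\mu$ with $\mu\ge c\sqrt n|t|$. As $X$ commutes with $\hat H$,
\[
|\langle\phi,e^{-is\hat H}\Gamma\psi\rangle|\le\|(\eins+X^2)^{-1}\phi\|\cdot\|(\eins+X^2)\Gamma\psi\| .
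\]
The scalar inequality $1+\mu^2\le2(1+x^2)(1+(x-\mu)^2)$ and Lemma \ref{lem:mom} for $\phi$ bound the first factor by $C/(1+nt^2)$.

For the second factor, note that $\tr\{\tau[A,\Log\tau]\}=0$. So $X':=[X,\Gamma]=-X_\tau([A,\Log\tau])$ is again a fluctuation operator, and
\[
(\eins+X^2)\Gamma=\Gamma(\eins+X^2)+XX'+X'X .
\]
The vector $(\eins+X^2)\psi$ lies in $\cv$ tensored with the purifying space. By Lemma \ref{lem:comp}, $\|\Gamma(\eins+X^2)\psi\|\le C\|N_\tau(\eins+X^2)\psi\|$. Lemma \ref{lem:mom} now bounds the second factor by $C$. The integral in \eqref{eq:duhamel} is thus at most $C|t|/(1+nt^2)$ in modulus.

By \eqref{eq:esseen}, the distance between the two distribution functions is at most
\[
C\int_{-t_0}^{t_0}\Big(nt^2e^{-nvt^2/4}+\frac1{1+nt^2}\Big)dt+\frac C{\sqrt n}\le\frac C{\sqrt n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In the direct parts, $\omega=\bigotimes_i\tau_i$ has factors in $\fH$ and average $\tau$. Note that $\tau\in\fH$.

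\emph{Direct part for $[\rho,\sigma]\ne0$.} Let $P_n$ be the projection of Lemma \ref{lem:test} for $y=y_n-\kappa$. The constants $\theta$ and $\kappa>0$ are chosen below. Put $h:=\|\tau-\rho\|_1$, $u:=nh^2$ and $\alpha:=\tr\{(\eins-P_n)\omega\}$. Lemma \ref{lem:be} and \eqref{eq:pyth} give, for all $x\in\mathbb R$,
\begin{equation}\label{eq:gain}
\tr\{\omega\eins[\hat D<y_n+x]\}\le\Phi\Big(z+\frac{x-u/2}{\sqrt{nV}}\Big)+C(n^{-1/2}+h).
\end{equation}
We distinguish three ranges of $h$.

Let first $h\le n^{-1/4}$, that is, $u\le\sqrt n$. We have $\tr\{\omega N_\rho\}=\tr\{\omega N_\tau\}+n\|\tau-\rho\|_2^2$. So Lemmas \ref{lem:mom} and \ref{lem:comp} give $\tr\{\omega\Gamma_\rho\}\le C(1+u)$. Once $\sqrt n\ge\kappa$, the argument of $\Phi$ in \eqref{eq:gain} with $x=-\kappa$ lies in $[z-2/\sqrt V,z]$, where $\Phi'$ is bounded below. With \eqref{eq:b} we get
\[
\alpha\le\nu+n^{-1/2}\big(-c(\kappa+u)+C(1+\sqrt u)+C\theta(1+u)\big),
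\]
where $c,C$ do not depend on $\kappa$ or $\theta$. Fix $\theta$ with $C\theta\le c/2$. Then fix $\kappa$ so large that the bracket is negative for all $u\ge0$.

Next let $n^{-1/4}<h\le\delta$. By \eqref{eq:c} and \eqref{eq:gain},
\[
\alpha\le\Phi\big(z-1/(2\sqrt V)\big)+C\delta+o(1)
\]
uniformly in $\omega$. Fix $\delta>0$ so small that this is below $\nu$ for large $n$.

Finally let $h>\delta$. By Lemmas \ref{lem:mom} and \ref{lem:comp}, the mean of $\|\bar\lambda-\spec\tau\|_2^2$ in the state $\omega$ is $O(1/n)$. So is the variance of $\frac1n(\log\sigma)^{(n)}$, which commutes with the $P_\lambda$. As $H$ is uniformly continuous, $\hat D/n-D(\tau\|\sigma)$ tends to zero in probability, uniformly in $\omega$. But $D(\tau\|\sigma)\ge D+\delta^2/2$ by \eqref{eq:pyth}. Hence \eqref{eq:c} gives $\alpha=o(1)$ uniformly.

This proves \eqref{eq:typeI}, and \eqref{eq:typeII} follows from \eqref{eq:a}.

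\emph{Direct part for $[\rho,\sigma]=0$.} Choose the $e_b$ to be eigenvectors of $\rho$ as well, with eigenvalues $p_b$. Then $L$ is diagonal. For constants $\kappa_1,\kappa_2>0$ put
\[
a:=\kappa_1/\sqrt n,\qquad L_\pm:=L\pm a(L^2-V),\qquad x:=z\sqrt{nV}-\kappa_2 .
\]
The test measures every system in this basis. It accepts if all outcomes lie in the support of $p$ and at least one of $L_+^{(n)}$, $L_-^{(n)}$ takes a value $\ge x$. This is a permutation-invariant projection.

Under $\omega$ the outcomes are independent and lie in the support of $p$. Let $\mu:=\tr\{\tau L\}\ge0$ and $\eta:=|\tr\{\tau L^2\}-V|$. For a suitable sign, $L_\pm^{(n)}$ has mean $g\sqrt n$, where $g:=\sqrt n\mu+\kappa_1\eta$. Denote its variance by $nv$. By \eqref{eq:means}, for large $n$,
\[
|v-V|\le\eta+C\mu+Ca\le g/\kappa_1+C\kappa_1/\sqrt n .
\]
If $v<V/2$, then $g\ge\kappa_1V/4$ for large $n$. Chebyshev's inequality then bounds the type one error by $V/(g-z\sqrt V)^2\le\nu$, provided $\kappa_1$ is large. Fix such a $\kappa_1\ge|z|/\sqrt V$. If $v\ge V/2$, we use
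\[
z\sqrt V-g\le z\sqrt v+|z|\,|v-V|/\sqrt V-g\le z\sqrt v+C\kappa_1/\sqrt n .
\]
The Berry--Esseen theorem bounds the type one error by $\Phi(z-(\kappa_2-C\kappa_1)/\sqrt{nv})+C/\sqrt n$. Since $v\le C$, this is at most $\nu$ for a large fixed $\kappa_2$ and all large $n$.

For the type two error define probability distributions $p^\pm_b:=p_be^{\pm a(L(b)^2-V)}/Z_\pm$. Since $\tr\{\rho L^2\}=V$, we have $Z_\pm=1+O(a^2)$, so $Z_\pm^n\le C$. On the support of $p$ we have $q_b=Z_\pm e^{-D-L_\pm(b)}p^\pm_b$. Under $(p^\pm)^{\otimes n}$, the variance of $L_\pm^{(n)}$ is $n(V+o(1))$. By the Berry--Esseen theorem, it falls into any unit interval with probability at most $C/\sqrt n$. The type two error is therefore at most
\[
Ce^{-nD}\sum_{j\ge0}e^{-x-j}n^{-1/2}\le Cn^{-1/2}e^{-y_n}.
\]

\emph{Converse part.} For completeness we derive this from the harmonic mean form \cite{cl} of the bound of Nussbaum and Szko{\l}a \cite{ns}. Let $(\phi_i,s_i)$ and $(\chi_j,s'_j)$ be the product eigenvectors and the eigenvalues of $\rho^{\otimes n}$ and of $e^y\sigma^{\otimes n}$. Using $T\ge T^2$, $\eins-T\ge(\eins-T)^2$ and Cauchy--Schwarz,
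\begin{align*}
\nu+e^y\tr\{T\sigma^{\otimes n}\}&\ge\sum_{i,j}\big(s_i|\langle\chi_j,(\eins-T)\phi_i\rangle|^2+s'_j|\langle\chi_j,T\phi_i\rangle|^2\big)\\
&\ge\sum_{i,j}\frac{s_is'_j}{s_i+s'_j}|\langle\chi_j,\phi_i\rangle|^2=\mathbb E\,\frac1{1+e^{\ell-y}} .
\end{align*}
Here $(i,j)$ has probability $s_i|\langle\chi_j,\phi_i\rangle|^2$, and $\ell:=y+\log(s_i/s'_j)$ is a sum of $n$ bounded i.i.d.\ variables with mean $D$ and variance $V$. The expectation equals $\mathbb P(\ell+\Lambda\le y)$ for an independent standard logistic variable $\Lambda$. Since $\mathbb E|\Lambda|<\infty$, the Berry--Esseen theorem bounds it below by $\Phi((y-nD)/\sqrt{nV})-C/\sqrt n$. If $y-y_n$ is a large constant, this is at least $\nu+n^{-1/2}$ for large $n$. This gives \eqref{eq:conv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:short}]
The minimizer exists and is unique, because $D(\cdot\|\sigma)$ is continuous and strictly convex. By Lemma \ref{lem:geom}, $\fS\subset\fH$. In both settings $\rho^{\otimes n}$ lies in the closed convex hull of $\fS_n$, so every admissible test has $\tr\{T\rho^{\otimes n}\}\ge1-\nu$. If $V>0$, Theorem \ref{thm:main} gives \eqref{eq:main}. If $V=0$, then by Lemma \ref{lem:geom} the test $(1-\nu)P_0^{\otimes n}$ is admissible and has type two error $(1-\nu)e^{-nD}$. It is optimal because $\sigma\ge e^{-D}\rho$.
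\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:memory}]
The converse follows from \eqref{eq:conv}, since $\rho^{\otimes n}\in\fS_n$. For the direct part we use $P:=\eins[\hat D\ge nD+x]$. By \eqref{eq:sigma} its type two error is at most $(n+1)^{d^2}e^{-nD-x}$. We will show that for large $n$, all $x$ and all $\omega\in\fS_n$,
\begin{equation}\label{eq:mem}
\tr\{(\eins-P)\omega\}\le\Phi(x/\sqrt{nV})+Cn^{-1/6}\log n .
\end{equation}
The choice $x=z\sqrt{nV}-\kappa n^{1/3}\log n$ with a large constant $\kappa$ then proves the theorem. Since $\mathfrak K\subset\fH$, the state $\omega$ is supported on $(\supp\rho)^{\otimes n}\subset\cv$. Put $a:=n^{-1/3}$ and $L_\pm:=L\pm a(L^2-V)$.

\emph{Reduction to a product measurement.} With $Z:=e^{a(L_\pm+D)}\sigma^a$ we have
\[
e^{aL_\pm^{(n)}}e^{-a(\hat D-nD)}=e^{a\hat H}Z^{\otimes n}.
\]
By the symmetric Baker--Campbell--Hausdorff formula, $Z^*Z=e^{2aA}$ for a self-adjoint $A=\Log\rho\pm a(L^2-V)+O(a^2)$. Let $\mu_1\ge\dots\ge\mu_d$ be its eigenvalues. By \eqref{eq:tab}, $A^{(n)}\le\sum_i\lambda_i\mu_i$ on $V_\lambda$. The Gibbs variational principle gives, on $\cv$,
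\[
\log\|e^{a\hat H}Z^{\otimes n}\|\le an\max_{\lambda\in\mathbb Y_{k,n}}\Big(H(\bar\lambda)+\sum_i\bar\lambda_i\mu_i\Big)\le an\log\sum_{i\le k}e^{\mu_i}.
\]
The $k$ largest eigenvalues of $\Log\rho$ are separated from any others by a gap. So $\sum_{i\le k}e^{\mu_i}$ is a smooth function of $A$ near $\Log\rho$, with value $1$ and derivative $\tr\{\rho\,\cdot\,\}$ there. As $\tr\{\rho(L^2-V)\}=0$, it equals $1+O(a^2)$. Since $na^3=1$, we obtain $\|e^{a\hat H}Z^{\otimes n}\|\le C$.

With $x':=x+a^{-1}\log n$ it follows that $\|\eins[L_\pm^{(n)}>x'](\eins-P)\|\le C/n$. The operators $L_\pm^{(n)}$ commute, so
\begin{equation}\label{eq:red}
\tr\{(\eins-P)\omega\}\le\tr\{\omega\eins[L_+^{(n)}\le x']\eins[L_-^{(n)}\le x']\}+C/n .
\end{equation}
Measure $L$ on each system, with outcomes $\xi_1,\dots,\xi_n$. Put $Y_m:=\sum_{i\le m}\xi_i$ and $Q_m:=\sum_{i\le m}\xi_i^2$. The trace on the right of \eqref{eq:red} is $\mathbb P(Y_n+a|Q_n-nV|\le x')$. Conditioning on the first $i-1$ outcomes only changes the state of $R_{i-1}$. Hence $\mathbb E[\xi_i|\xi_1,\dots,\xi_{i-1}]\ge0$.

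\emph{A submartingale estimate.} We use a stopping argument of the kind familiar from the martingale central limit theorem \cite{bolthausen}. Continue the sequence $(\xi_i)$ beyond $n$ by independent fair signs. Let $\zeta$ be the first $m$ with $Q_m\ge nV$. This stopping time is bounded, and $Q_\zeta\le nV+C$. Since $e^{s-s^2}\le1+s$ for $|s|\le\frac12$, both
\[
\prod_{\zeta<i\le n}e^{-a\xi_i-a^2\xi_i^2}\qquad\text{and}\qquad\prod_{n<i\le\zeta}e^{a\xi_i-a^2\xi_i^2}
\]
have expectation at most one. Outside an event of probability at most $2/n$, both are at most $n$. Then $Y_\zeta\le Y_n+a|Q_n-Q_\zeta|+a^{-1}\log n$. With $x'':=x+3a^{-1}\log n$ we get, for large $n$,
\[
\mathbb P(Y_n+a|Q_n-nV|\le x')\le\mathbb P(Y_\zeta\le x'')+2/n .
\]
Let $\Psi(s,w):=\Phi((x''+n^{1/3}-s)/\sqrt w)$ and $w_m:=nV+\sqrt n-Q_m$. We have $\partial_w\Psi=\frac12\partial_s^2\Psi$, $\partial_s\Psi\le0$ and $|\partial_s^j\Psi|\le C_jw^{-j/2}$. For $m<\zeta$ we have $w_m>\sqrt n$. In Taylor's formula the terms of order $\xi_{m+1}^2$ cancel, and
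\[
\Psi(Y_{m+1},w_{m+1})-\Psi(Y_m,w_m)\le\partial_s\Psi(Y_m,w_m)\,\xi_{m+1}+C(w_m-w_{m+1})w_m^{-3/2}.
\]
The first term on the right has nonpositive conditional mean. Summed over $m<\zeta$, the second is at most $C\int_{\sqrt n/2}^\infty w^{-3/2}dw\le Cn^{-1/4}$. On the event $Y_\zeta\le x''$ we have $\Psi(Y_\zeta,w_\zeta)\ge\Phi(n^{1/12})$. Thus
\[
\Phi(n^{1/12})\,\mathbb P(Y_\zeta\le x'')\le\Phi\Big(\frac{x''+n^{1/3}}{\sqrt{nV+\sqrt n}}\Big)+Cn^{-1/4},
\]
and \eqref{eq:mem} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nogo}]
Averaging $T$ over $S_n$ preserves the assumptions and the type two error. Restricting it to $\cv$ afterwards can only lower that error. So we may assume that $T$ acts on $\cv$ and commutes with $\hat H$ and $\hat D$.

By Lemma \ref{lem:be} there is a constant $\kappa$ such that $y:=y_n+\kappa$ satisfies $\tr\{\rho^{\otimes n}\eins[\hat D<y]\}\ge\nu+n^{-1/2}$ for large $n$. Let $\Pi_j$ be the layers from the proof of Lemma \ref{lem:test}, for this $y$. They commute with $T$, so
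\[
n^{-1/2}\le\tr\{T\Pi_{<0}\rho^{\otimes n}\}=\sum_{j<0}\tr\{T\Pi_j\rho^{\otimes n}\Pi_j\}.
\]
Applying \eqref{eq:sob} and \eqref{eq:shift} to the vectors $e^{-\Gamma_\rho/2}\xi$ gives $\|\Pi_je^{-\Gamma_\rho/2}\|^2\le Cn^{-1/2}$. Moreover $\rho\le e^{\Log\rho}$, so $\rho^{\otimes n}\le e^{-\hat H}e^{-\Gamma_\rho}$. For $j<0$ this and \eqref{eq:sigma} yield
\[
\Pi_j\rho^{\otimes n}\Pi_j\le Cn^{-1/2}e^{-\hat H}\Pi_j\le Cn^{-1/2}e^y\sigma^{\otimes n}\Pi_j .
\]
Summing over $j<0$ gives $1\le Ce^y\tr\{T\sigma^{\otimes n}\}$.
\end{proof}

%------------------------------------------------------------------
\section{Examples}\label{sec:example}
Let $d=2$, and let $\sigma$ have Bloch vector $(0,0,\frac12)$, as in the example of \cite{noetzel}. Let $\fS$ consist of the two pure states with Bloch vectors $(\frac35,\pm\frac45,0)$. On the segment between them $\tr\{\tau\log\sigma\}$ is constant. So $\rho$ is the point of largest entropy, which has Bloch vector $(\frac35,0,0)$. One finds
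\[
D=\log\tfrac4{\sqrt3}-H(\tfrac45,\tfrac15),\qquad V=\tfrac{16}{25}(\log2)^2+\tfrac14(\log3)^2 .
\]
For large $n$, one projection accepts each of the $2^n$ pure product states with probability at least $1-\nu$ and has type two error of order $n^{-1/2}e^{-y_n}$. Since $[\rho,\sigma]\ne0$, no test that commutes with $\sigma^{\otimes n}$ does this.

The second example shows that \eqref{eq:main} can fail for singular $\sigma$. Take diagonal states on $\cc^3$, with $\sigma=(\frac12,\frac12,0)$, $p_x=(\frac34-x,\frac14+x,0)$ and
\[
\fS=\{(1-x^4)p_x+x^4(0,0,1):0\le x\le\tfrac14\}.
\]
The only state in the closed convex hull with finite relative entropy is $p_0$. For $x=n^{-1/3}$ we have $(1-x^4)^n\to1$. So every admissible test accepts $p_x^{\otimes n}$ with probability at least $1-\nu-o(1)$. Chebyshev's inequality for the log-likelihood ratio then gives
\[
-\log\beta_{n,\nu}(\Delta,\sigma)\le nD(p_x\|\sigma)+O(\sqrt n)=nD(p_0\|\sigma)-n^{2/3}\log3+O(\sqrt n).
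\]

\emph{Conclusion.}
Against a nonsingular i.i.d.\ alternative and at a fixed type one error, arbitrary variation of the null hypothesis costs a bounded factor over the least favourable i.i.d.\ state. We have not determined the value of this factor. For sources with memory we have only the first two terms, and we do not know the true order of the remainder in Theorem \ref{thm:memory}.

\end{document}
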